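# Identifiability of mixtures of log density ANOVA models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The standard identifiability theorems for nonparametric mixtures assume that the variables are independent within each component. We show that a log density ANOVA model can take the place of independence. For positive continuous densities, we give conditions on the interactions under which a mixture has no other representation with the same number of components or fewer. These lead to a characterization. For any $K\ge2$, a generic (in the sense of Baire) mixture of $K$ densities from a smoothing spline ANOVA model is identifiable if and only if the model has at least three maximal terms. With $d\ge3$ continuous variables it is therefore enough to exclude the single $d$ way interaction. When $K$ and a bound on the Sobolev norms are known, generic components can be estimated from unlabelled data at the usual rate for one function in the model. For interactions that are finite sums of products of continuously differentiable univariate functions, the conditions can be checked by differentiation. For example, a finite mixture of trivariate Gaussian copula densities with positive continuous margins is identifiable within the whole two way interaction model, provided that no two components share a two way interaction on an open set.

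## 1. INTRODUCTION

In a nonparametric mixture problem we observe a random vector with density $p=\pi_1p_1+\cdots+\pi_Kp_K$, and we wish to recover the weights $\pi_k>0$ and the $d$ dimensional component densities $p_k$. The class labels are not observed. Smoothness of the components does not make this possible, and some assumption on their dependence structure is needed.

The usual assumption is independence of the variables within each component. Hall & Zhou (2003) showed for $K=2$ that three variables then identify the mixture under a mild condition, while two do not. Allman, Matias & Rhodes (2009) treated every $K$ by means of Kruskal's (1977) theorem on three way arrays; see also Tahmasebi, Motahari & Maddah-Ali (2018). Within class independence is often unrealistic, and it has been relaxed in several directions. Kasahara & Shimotsu (2009) and Hu & Shum (2012) considered Markov chains. Stanghellini & Vantaggi (2013) studied local identifiability of discrete graphical models with a binary hidden variable, and Gordon et al. (2023) studied mixtures of sparse Bayesian networks. All of these retain some conditional independence. Aragam et al. (2020) require instead that the components be well separated.

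The log density ANOVA decomposition

$$
\log p_k(x)=\text{constant}+\sum_j\eta_{k,j}(x_j)+\sum_{i<j}\eta_{k,ij}(x_i,x_j)+\cdots \tag{1.1}
$$

offers a scale of weaker assumptions (Gu, 2002). The model of order $r$ keeps the interactions of at most $r$ variables. Order one is independence, whereas order two implies no conditional independence at all. Lin & Jeon (2004) proved that one basic property of independence holds at every order: the marginals corresponding to the terms of the model determine the density. We ask the same question about the ability to separate unobserved classes. Which truncations of (1.1) allow the components to be recovered from their sum?

For generic components the answer depends only on the number of maximal terms. Three or more give identifiability for every $K$, and one or two never do when $K\ge2$ (Theorem 4.1). Thus the three independent variables of Hall & Zhou can be replaced by any three maximal terms, however much they overlap. For $d\ge3$ the largest such model is that of order $d-1$. We also give conditions that apply to a specified mixture (Theorems 3.1–3.3), and a rate of convergence for generic components (Theorem 4.2).

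The difficulty is already present in a sum $\sum_k f_k(x_1,x_2)g_k(x_2,x_3)h_k(x_1,x_3)$, whose discrete form is the ternary product of Mesner & Bhattacharya (1990). Since the factors share variables, this is not a sum of product tensors over the real numbers. We show that its value at a suitable point is a sum of product tensors over another field, generated by the values of functions of fewer variables. Theorems of Kruskal's type can then be applied over that field.

Section 2 describes the models. Section 3 gives the conditions for identifiability. Section 4 contains the characterization and the rate, and Section 5 some discussion.

## 2. MIXTURES OF LOG DENSITY ANOVA MODELS

Let $J$ be an interval, possibly the whole line. An ANOVA structure $\mathcal S$ is a nonempty collection of nonempty subsets of $\{1,\dots,d\}$, none of which contains another. Its members are the maximal terms, which we simply call *terms*. The model of order $r$ has all sets of size $r$ as its terms. We write $x_A$ for the coordinates in $A$ and $x_{-A}$ for the others. A *box* is a product of nonempty open intervals.

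Let $\mathcal C$ be the space of functions $\eta(x)=\sum_{S\in\mathcal S}\eta_S(x_S)$ on $J^d$ with continuous $\eta_S$. If $\eta\in\mathcal C$ and $U$ is contained in no term, then

$$
\sum_{A\subseteq U}(-1)^{|U\setminus A|}\eta(x_A,y_{-A})=0 \tag{2.1}
$$

for all $x,y$. Möbius inversion then gives

$$
\eta(x)=\sum_U\sum_{A\subseteq U}(-1)^{|U\setminus A|}\eta(x_A,y_{-A}), \tag{2.2}
$$

where $U$ runs over the sets contained in some term. In particular $\mathcal C$ is closed under uniform limits.

We absorb the weights into the components and write, with $K\ge2$,

$$
p=\sum_{k=1}^KF_k,\qquad F_k=\pi_kp_k=e^{\eta_k}=\prod_{S\in\mathcal S}f_{kS}(x_S),\qquad f_{kS}=e^{\eta_{kS}}.
$$

The mixture is *identifiable* if, whenever $p=G_1+\cdots+G_L$ with $L\le K$ and $\log G_l\in\mathcal C$, we have $L=K$ and the $G_l$ are a permutation of the $F_k$. This determines $K$ as the smallest possible number of components, and it determines the $\pi_k$ and $p_k$. The definition does not require $p$ to integrate to one. Our hypotheses will concern the $F_k$ only. The factors of a competing $G_l$, denoted by $g_{lS}$, are arbitrary positive continuous functions.

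We need a notion of linear independence that ignores lower order effects. Let $\mathcal A_S$ be the algebra on $J^S$ generated by the continuous functions that depend on a proper subset of the variables in $S$. It consists of the constants when $|S|=1$, and of the finite sums $\sum_\nu u_\nu(x_i)v_\nu(x_j)$ when $S=\{i,j\}$.

Functions $f_k$ are *free* on a box in $J^S$ if, whenever $\sum_ka_kf_k=0$ on a sub-box with $a_k\in\mathcal A_S$, all the $a_k$ vanish on that sub-box. Given a box $B\subseteq J^d$ with projection $B_S$, and $I\subseteq\{1,\dots,K\}$, let $\rho_S(I)$ be the largest size of a subfamily of $(f_{kS})_{k\in I}$ that is free on $B_S$. When no box is named, we mean the interior of the domain.

No other term contains $S$. Hence for each fixed $x_{-S}$,

$$
F_k(\cdot,x_{-S})=u\,f_{kS},\qquad\text{where } u>0\ \text{ and }\ u,\,1/u\in\mathcal A_S. \tag{2.3}
$$

It follows that $\rho_S(I)$ does not depend on how the $F_k$ are factored.

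For the smoothing spline model, take $J=[0,1]$ and let $H_j$ be the Sobolev space of order $m\ge1$ in the variable $x_j$. The model space is the closed subspace

$$
\mathcal F=\sum_{S\in\mathcal S}\ \bigotimes_{j\in S}H_j
$$

of $\bigotimes_{j=1}^dH_j$. It has a continuous reproducing kernel, so its bounded sets are relatively compact in $\mathcal C$ for the supremum norm.

## 3. CONDITIONS FOR IDENTIFIABILITY

Given countably many continuous functions, call an interior point $\xi$ *typical* if every polynomial in these functions, with rational coefficients, that vanishes at $\xi$ also vanishes near $\xi$. The boundary of the zero set of a continuous function is nowhere dense. Typical points are therefore dense, by Baire's theorem.

Suppose $\sum_kF_k=\sum_lG_l$. Let $\mathcal G$ consist of the factors $f_{kS}$ and $g_{lS}$, together with all functions obtained from them by fixing some or all of the variables at rational values. Fix a point $\xi$ that is typical for $\mathcal G$. For each term $S$ we define three subfields of $\mathbb R$, each generated over $\mathbb Q$ by values $g(\xi)$ with $g\in\mathcal G$:

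- $U_S$ uses the $g$ that depend only on $x_S$;
- $D_S$ uses the $g$ that depend only on a proper subset of the variables in $S$;
- $W_S$ uses the $g$ that do not depend on at least one variable in $S$.

Let $E$ be the field generated by all the $D_S$, and let $V_S$ be generated by $E$ and $U_S$. Since no term contains another, $D_S\subseteq E\subseteq W_S$, and $V_T\subseteq W_S$ for every term $T\ne S$.

The next lemma is proved by specializing variables. Arguments of this kind are used for independent systems of fields in model theory; compare Chatzidakis & Hrushovski (1999).

**LEMMA 3.1.** *Elements of $U_S$ that are linearly independent over $D_S$ are linearly independent over $E$. Moreover, with tensor products taken over $E$, the multiplication map $\bigotimes_{S\in\mathcal S}V_S\to\mathbb R$ is injective.*

*Proof.* Suppose that finitely many elements of $U_S$ are linearly dependent over $W_S$. After clearing denominators, the relation reads

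$$
\sum_iu_i(\xi_S)\,w_i(\xi)=0,\qquad w_1(\xi)\ne0,
$$

where $u_i$ and $w_i$ are rational polynomials in the functions that define $U_S$ and $W_S$, respectively. As $\xi$ is typical, $\sum_iu_iw_i=0$ near $\xi$. For a rational vector $q$ close to $\xi_{-S}$ we obtain

$$
\sum_iu_i(\xi_S)\,w_i(\xi_S,q)=0,\qquad w_1(\xi_S,q)\ne0.
$$

Each $w_i(\xi_S,q)$ lies in $D_S$, so the elements were already dependent over $D_S$. Thus $U_S$ and $W_S$ are linearly disjoint over $D_S$, which gives the first statement.

By the tower property of linear disjointness (Lang, 2002, Chapter VIII, §3), applied to $D_S\subseteq E\subseteq W_S$, the fields $V_S$ and $W_S$ are linearly disjoint over $E$. That is, $V_S\otimes_EW_S\to\mathbb R$ is injective. Since $W_S$ contains every $V_T$ with $T\neq S$, the second statement follows by adding one tensor factor at a time. □

We use the following extension of Kruskal's theorem, due to Lovitz & Petrov (2023). It holds over every field.

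**LEMMA 3.2.** *Let $v_{k1}\otimes\cdots\otimes v_{kM}$, $k=1,\dots,K$, be nonzero product tensors, with $K\ge2$ and $M\ge3$. Suppose that for every $I\subseteq\{1,\dots,K\}$ with $|I|\ge2$,*

$$
\sum_{i=1}^M\big(\dim\operatorname{span}\{v_{ki}:k\in I\}-1\big)\ge2|I|-1.
$$

*Then every expression of their sum as a sum of at most $K$ nonzero product tensors consists of the same $K$ tensors, up to order.*

The corresponding condition on a mixture is

$$
\sum_{S\in\mathcal S}\{\rho_S(I)-1\}\ge2|I|-1\qquad\text{for all } I \text{ with } |I|\ge2. \tag{3.1}
$$

It forces $|\mathcal S|\ge3$. It holds whenever there are three terms on each of which all $K$ factors are free.

**LEMMA 3.3.** *Suppose that (3.1) holds on a box $B$, and that $p=\sum_{l=1}^LG_l$ with $L\le K$ and $\log G_l\in\mathcal C$. Then $L=K$. Moreover, for each $\xi$ in an open dense subset of $B$ there is a permutation $\sigma_\xi$ such that $G_{\sigma_\xi(k)}=F_k$ near $\xi$ for all $k$.*

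*Proof.* Let $\xi\in B$ be typical. A linear relation over $D_S$ among some of the values $f_{kS}(\xi_S)$ extends, after clearing denominators, to a relation near $\xi_S$ with coefficients in $\mathcal A_S$. The values of a free subfamily are therefore linearly independent over $D_S$, and hence over $E$ by Lemma 3.1. It follows that the product tensors $\bigotimes_Sf_{kS}(\xi_S)$ in $\bigotimes_SV_S$ satisfy the hypothesis of Lemma 3.2.

The tensors

$$
\sum_k\bigotimes_Sf_{kS}(\xi_S)\qquad\text{and}\qquad\sum_l\bigotimes_Sg_{lS}(\xi_S)
$$

are both sent to $p(\xi)$ by the multiplication map, so they are equal. Lemma 3.2 gives $L=K$ and $G_{\sigma(k)}(\xi)=F_k(\xi)$ for some permutation $\sigma$. These equalities persist near $\xi$, because $\xi$ is typical. Typical points are dense, so the lemma follows. □

It remains to keep the permutation from changing with $\xi$. Some condition is needed for this. If $x_1$ belongs to every term and $F_1=F_2$ on a hyperplane $x_1=t$, then $F_1$ and $F_2$ can be exchanged on one side of the hyperplane.

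**THEOREM 3.1.** *Suppose that (3.1) holds. Suppose also that there is a set $C$ of variables, possibly empty, such that*

*(i) for all $j\notin C$ and $k\ne k'$, the pair $f_{kS},f_{k'S}$ is free for some term $S$ not containing $j$;*

*(ii) for every value of $x_C$, the $K$ functions $F_k(x_C,\cdot)$ are distinct.*

*Then the mixture is identifiable. Condition (ii) is automatic when $C$ is empty.*

*Proof.* By (3.1) and (2.3), no two of the $F_k$ agree on a box. This proves the last statement. It also shows that, on the open dense set $\Omega$ given by Lemma 3.3, the permutation $\sigma_\xi$ is unique and locally constant.

Let $\xi,\xi'\in\Omega$ differ only in one coordinate $j\notin C$. Suppose $\sigma_\xi(k)=\sigma_{\xi'}(k')=l$ with $k\ne k'$, and choose $S$ as in (i), so that $\xi_S=\xi'_S$. Applying (2.3) at the two points gives

$$
g_{lS}=a\,f_{kS}=a'f_{k'S}\quad\text{near }\xi_S,
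$$

with positive $a,a'\in\mathcal A_S$. This contradicts freeness. Hence $\sigma_\xi=\sigma_{\xi'}$.

Now consider the triples $(x_C,y,y')$ such that every point $(x_C,z)$ with $z_j\in\{y_j,y'_j\}$ for all $j\notin C$ belongs to $\Omega$. They form an open dense set. For such triples $\sigma_{(x_C,y)}=\sigma_{(x_C,y')}$, as we may change one coordinate at a time. By local constancy, $\sigma_x$ depends only on $x_C$ throughout $\Omega$.

By Baire's theorem, the section of $\Omega$ at $x_C$ is dense for a dense set of $x_C$. Consequently the finitely many closed sets

$$
Z_\sigma=\{x_C:G_{\sigma(k)}(x_C,\cdot)=F_k(x_C,\cdot)\text{ for all }k\}
$$

have a dense union, and so they cover $J^C$. They are disjoint by (ii). Since $J^C$ is connected, one of them is all of $J^C$. □

When the model has enough disjoint terms, one small box is sufficient.

**THEOREM 3.2.** *Let $\mathcal S'$ be a set of at least three terms such that every term of $\mathcal S$ is disjoint from some member of $\mathcal S'$. If there is a box $B$ such that $f_{1S},\dots,f_{KS}$ are free on $B_S$ for every $S\in\mathcal S'$, then the mixture is identifiable.*

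*Proof.* By Lemma 3.3 we may shrink $B$ and relabel so that $G_k=F_k$ on $B$. Let $S\in\mathcal S'$. By (2.3), $g_{kS}=a_kf_{kS}$ on $B_S$ with $a_k\in\mathcal A_S$. For any fixed $x_{-S}$, inside or outside the box, it follows that $F_k-G_k=b_kf_{kS}$ on $B_S$ with $b_k\in\mathcal A_S$. These differences sum to zero, so each of them vanishes.

Thus $h_k=\log(G_k/F_k)$ vanishes whenever $x_S\in B_S$ for some $S\in\mathcal S'$. Take $y\in B$ in (2.2). Each set $A$ occurring there is disjoint from a member of $\mathcal S'$, so $h_k(x_A,y_{-A})=0$. Therefore $h_k=0$ everywhere. □

We next show how to check freeness. Say that a function of $x_S$ has *finite rank* if it is a finite sum of products of continuously differentiable univariate functions. Polynomials, finite Fourier series and continuously differentiable tensor product splines have finite rank. Write $\partial_S=\prod_{j\in S}\partial/\partial x_j$.

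**THEOREM 3.3.** *Let $s=|S|\ge2$, and let $\psi_1,\dots,\psi_K$ be functions of $x_S$ of finite rank. Then $e^{\psi_1},\dots,e^{\psi_K}$ are free on a box if and only if no two of the functions $\partial_S\psi_k$ agree on a sub-box.*

The proof uses the following consequence of Theorem 3 of Ax (1971).

**LEMMA 3.4.** *Let $\mathcal D$ be a set of derivations of a field of characteristic zero. Let $y_1,\dots,y_q$ and nonzero $z_1,\dots,z_q$ satisfy $Dz_i=z_iDy_i$ for all $D\in\mathcal D$. Suppose that no nontrivial rational combination of the $y_i$ is annihilated by every $D\in\mathcal D$. Then $\mathbb Q(y,z)$ has transcendence degree at least $q$ over $\mathbb Q$.*

*Proof of Theorem 3.3.* If $w$ has finite rank and $\partial_Sw=0$ on a box, integration shows that $w$ agrees there with a sum of continuous functions of proper subsets of $S$. So $e^w$ agrees there with an element of $\mathcal A_S$. Taking $w=\psi_k-\psi_l$ proves necessity.

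For sufficiency, suppose $\sum_ka_ke^{\psi_k}=0$ on a box $B$, with $a_k\in\mathcal A_S$ and some $a_k$ nowhere zero on $B$. Shrink $B$ until the dimension $t$ of the rational span of the $\partial_S\psi_k$ on $B$ is as small as possible. We can then choose rational multiples $u_1,\dots,u_t$ of some of the $\psi_k$ such that the $\partial_Su_i$ are rationally independent on every sub-box, and

$$
\psi_k=\sum_{i=1}^tm_{ki}u_i+w_k,\qquad m_{ki}\in\mathbb Z,\qquad\partial_Sw_k=0\text{ on }B.
$$

The vectors $(m_{k1},\dots,m_{kt})$ are distinct by hypothesis. At every point of $B$ we therefore have the nontrivial algebraic relation

$$
\sum_k a_ke^{w_k}\prod_{i=1}^t(e^{u_i})^{m_{ki}}=0. \tag{3.2}
$$

In particular $t\ge1$.

Choose $N$ points $\gamma_{j1},\dots,\gamma_{jN}$ in each side of $B$. For $\alpha\in\{1,\dots,N\}^S$, put $\gamma_\alpha=(\gamma_{j\alpha_j})_{j\in S}$, $y_{i\alpha}=u_i(\gamma_\alpha)$ and $z_{i\alpha}=e^{y_{i\alpha}}$. A function of a proper subset of $S$ takes at most $N^{s-1}$ values on this grid. Since $s\ge2$, the $u_i$ belong to $\mathcal A_S$. Hence the $y_{i\alpha}$ and the grid values of the $a_ke^{w_k}$ all lie in a field of transcendence degree $O(N^{s-1})$. For each $\alpha$, the numbers $z_{1\alpha},\dots,z_{t\alpha}$ are algebraically dependent over that field, by (3.2). Thus, uniformly in the grid,

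$$
\operatorname{trdeg}\mathbb Q(y,z)\le(t-1)N^s+O(N^{s-1}). \tag{3.3}
$$

Now regard $y_{i\alpha}$ and $z_{i\alpha}$ as functions of $\gamma$. Choose $\gamma$ typical for these functions and their first partial derivatives. A rational polynomial in $y,z$ that vanishes at $\gamma$ has vanishing partial derivatives there. Each $\partial/\partial\gamma_{j\nu}$ therefore defines a derivation from the ring of values $\mathbb Q[y,z]$ into $\mathbb R$. In characteristic zero it extends to a derivation $D$ of $\mathbb R$, and $Dz_{i\alpha}=z_{i\alpha}Dy_{i\alpha}$.

Suppose all these derivations annihilate $\sum c_{i\alpha}y_{i\alpha}$, with rational $c_{i\alpha}$. By typicality this function is constant near $\gamma$. Fix $\alpha$ and differentiate once in each $\gamma_{j\alpha_j}$, $j\in S$. We obtain $\sum_ic_{i\alpha}\partial_Su_i=0$ on a sub-box, so all $c_{i\alpha}=0$. Lemma 3.4 now gives $\operatorname{trdeg}\mathbb Q(y,z)\ge tN^s$. This contradicts (3.3) for large $N$. □

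**COROLLARY 3.1.** *Let $\mathcal S'$ be a set of at least three terms, each with at least two variables, and let $\eta_{kS}$ have finite rank for all $k$ and all $S\in\mathcal S'$. The mixture is identifiable in either of the following cases.*

*(a) No variable belongs to all members of $\mathcal S'$, and for each $S\in\mathcal S'$ no two of the functions $\partial_S\eta_{kS}$ agree on a box.*

*(b) Every term is disjoint from a member of $\mathcal S'$, and there is one point $x$ at which, for each $S\in\mathcal S'$, the $K$ numbers $\partial_S\eta_{kS}(x_S)$ are distinct.*

*Proof.* For (a), combine Theorem 3.3 with Theorem 3.1, taking $C$ empty. For (b), combine it with Theorem 3.2, taking a small box near $x$. □

Lower order effects do not affect freeness, so arbitrary continuous ones may be added to the $\eta_{kS}$ in this corollary. As an example, let $p_k$ be a Gaussian copula density on $\mathbb R^d$ with positive continuous margins. Its two way interactions are $-\omega_{kij}\phi_{ki}(x_i)\phi_{kj}(x_j)$, where $(\omega_{kij})$ is the inverse correlation matrix and $\phi_{kj}$ transforms the $j$th margin to a standard normal. The functions to be compared are

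$$
\omega_{kij}\,\phi'_{ki}(x_i)\,\phi'_{kj}(x_j),\qquad k=1,\dots,K.
$$

For $d=3$, the mixture is identifiable in the model of order two if, for each pair $i<j$, no two of these functions agree on a box. For $d\ge4$, it is enough that they take distinct values at a single point, for each of the six pairs among some four variables.

## 4. A CHARACTERIZATION OF THE IDENTIFIABLE MODELS

From now on $J=[0,1]$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal F^K$.

We begin with a finite problem. Let $\mathcal C_N$ be the space of arrays $h(a)=\sum_{S\in\mathcal S}h_S(a_S)$ on $\{1,\dots,N\}^d$. Call arrays $F_1,\dots,F_K$ *rigid* if the map $(h_1,\dots,h_K)\mapsto\sum_kF_kh_k$ is injective on $\mathcal C_N^K$. The limiting argument in the next proof follows the tropical method of Draisma (2008).

**LEMMA 4.1.** *If $|\mathcal S|\ge3$, then for some $N$ there are positive numbers $z_{kS}(a_S)$ such that the arrays $F_k(a)=\prod_Sz_{kS}(a_S)$ are rigid.*

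*Proof.* For every term $S$, give each $a_S\in\{1,\dots,N\}^S$ a colour $c_S(a_S)\in\{1,\dots,K\}$. We require the following property. For all $a$ and $k$ there is a $b$, differing from $a$ in every coordinate, such that $c_S(e)=k$ for every term $S$ and every $e\in\prod_{j\in S}\{a_j,b_j\}$ other than $a_S$.

Choose the colours independently and uniformly. The $N-1$ candidates $b=a+\nu(1,\dots,1)$ modulo $N$ involve disjoint sets of colour choices. Each succeeds with probability at least $\delta=K^{-|\mathcal S|2^d}$. The property thus fails with probability at most $KN^d(1-\delta)^{N-1}$, and a suitable colouring exists for large $N$.

Let $T_k$ be the set of $a$ such that $c_S(a_S)\ne k$ for at most one term $S$. We claim that an array $h\in\mathcal C_N$ vanishing on $T_k$ vanishes everywhere. We use induction on the number of terms whose colour at $a$ differs from $k$. If $S$ and $S'$ are two such terms, then $U=S\cup S'$ is contained in no term. With $b$ as above, (2.1) expresses $h(a)$ through the values $h(b_A,a_{-A})$ for nonempty $A\subseteq U$. At such a point the terms meeting $A$ have colour $k$, and the other terms keep their colours. Since $A$ meets $S$ or $S'$, the number has decreased. This proves the claim.

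Put $z_{kS}(a_S)=\lambda>1$ if $c_S(a_S)=k$, and $z_{kS}(a_S)=1$ otherwise. On $T_k$ we have $F_k\ge\lambda^2$, and $F_l\le\lambda$ for $l\ne k$. For $a\in T_k$, the linear functional $\sum_lF_l(a)h_l(a)/F_k(a)$ therefore tends to $h_k(a)$ as $\lambda\to\infty$. By the claim, the limiting functionals have no common zero except $h=0$. The same is then true for large $\lambda$. □

Fix this $N$. A *grid* is an array $\gamma\in[0,1]^{d\times N}$, with points $\gamma_a=(\gamma_{1a_1},\dots,\gamma_{da_d})$. Call $\eta=(\eta_1,\dots,\eta_K)\in\mathcal F^K$ *regular* if

- (R1) for every term $S$, the factors $f_{1S},\dots,f_{KS}$ are free;
- (R2) for every $x\in[0,1]^d$ there is a grid with $\gamma_{(1,\dots,1)}=x$ on which the arrays $F_k(\gamma_a)$ are rigid.

Multiplying the $F_k$ by positive constants affects neither property, so regularity does not depend on the mixing weights.

**LEMMA 4.2.** *If $|\mathcal S|\ge3$, regularity is generic.*

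*Proof.* For (R1), fix a term $S$ of size $s$. By (2.3) we may test the functions $\exp\eta_k(x_S,0)$. If they are not free, they satisfy a relation over $\mathcal A_S$ on a box where one coefficient is nowhere zero. Take a product of sets of $N'$ rational points in this box. As in (3.3), the $K(N')^s$ values of the functions generate a field of transcendence degree at most $(K-1)(N')^s+O((N')^{s-1})$. For large $N'$ they therefore satisfy a nonzero rational polynomial.

There are only countably many choices of the points and the polynomial. Each choice defines a closed nowhere dense subset of $\mathcal F^K$, since evaluation of the $\eta_k$ at these points is a continuous linear surjection. Hence (R1) is generic.

Rigidity is an open condition on the arrays. By compactness of the cube, (R2) is thus an open condition on $\eta$. It remains to show that it holds on a dense set.

Arrays $\prod_Sz_{kS}(a_S)$ are rigid exactly when $P(z)\ne0$, where the polynomial $P$ is the Gram determinant of the map in the definition. Rescale each $z_{kS}$ of Lemma 4.1 by a positive constant. This preserves rigidity, and shows that $P$ remains a nonzero polynomial in the other entries when the entries $z_{kS}(1,\dots,1)$ are given arbitrary positive values.

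Fix disjoint sets $A_1,\dots,A_{2d+1}\subset[0,1]$, each of size $N-1$. Let $\gamma^{i}(x)$ be the grid whose $j$th row consists of $x_j$ followed by $A_i$. Let $\mathcal P$ be the set of families $(f_{kS})$ of polynomials that are positive on the cube and have degree at most $q$ in each variable, where $q\ge(2d+1)N$. This is an open semialgebraic subset of a Euclidean space. Let $Z$ be the semialgebraic set of pairs $(x,f)\in[0,1]^d\times\mathcal P$ for which $P$ vanishes on all the grids $\gamma^i(x)$.

For fixed $x$, at least $d+1$ of the sets $A_i$ contain no coordinate of $x$. The corresponding grids share only the entries $f_{kS}(x_S)$. By interpolation, all the entries involved are linearly independent functionals of $f$. Given the shared entries, the $d+1$ equations $P=0$ are nontrivial and involve disjoint sets of the remaining entries. Hence every fibre of $Z$ over $x$ has codimension at least $d+1$ in $\mathcal P$.

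It follows that $\dim Z<\dim\mathcal P$, so the projection of $Z$ to $\mathcal P$ has empty interior (Bochnak, Coste & Roy, 1998). Thus (R2) holds on a dense subset of $\mathcal P$. Finally, the tuples $\eta_k=\sum_S\log f_{kS}$ obtained as $q$ varies are dense in $\mathcal F^K$. Indeed, polynomials are dense in each tensor product space, and the exponential of a polynomial is approximated, with all its derivatives, by its Taylor polynomials. □

**THEOREM 4.1.** *Let $K\ge2$. If $\mathcal S$ has at least three terms, every regular mixture of $K$ components is identifiable, and so identifiability is generic. If $\mathcal S$ has at most two terms, no mixture of $K$ components is identifiable.*

*Proof.* Let $|\mathcal S|\ge3$ and let $\eta$ be regular. We apply Theorem 3.1 with $C$ the intersection of all the terms. Property (R1) gives (3.1) and condition (i). Suppose $F_k(x_C,\cdot)=F_l(x_C,\cdot)$ for some $x$ and $k\ne l$. On any grid starting at $x$, let $h_k$ be the indicator of $a_C=(1,\dots,1)$, let $h_l=-h_k$, and let the other arrays be zero. These arrays lie in $\mathcal C_N$ and contradict (R2). So (ii) holds, and the mixture is identifiable.

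If there are at most two terms, write $F_k=u_k(x_S)v_k(x_T)$, with $v_k$ constant when there is one term. For small $\epsilon>0$,

$$
F_1+F_2=(u_1+\epsilon u_2)\,v_1+u_2\,(v_2-\epsilon v_1)
$$

is a decomposition with positive continuous factors. Its first component is different for each $\epsilon$, so the mixture has infinitely many representations. □

In particular, mixtures in the model of order $r\ge1$ are generically identifiable if and only if $d\ge\max(3,r+1)$. Regularity also makes the recovery stable. Below, $\|\cdot\|_2$ is the $L^2$ norm on the cube, and $r$ is the size of the largest term.

**THEOREM 4.2.** *Let $|\mathcal S|\ge3$, and fix $K\ge2$ and a ball $\mathcal B$ in $\mathcal F$. For every regular $\eta\in\mathcal B^K$ there is a constant $c$ such that, whenever $\log G_1,\dots,\log G_K\in\mathcal B$,*

$$
\min_\sigma\sum_k\|G_{\sigma(k)}-F_k\|_2^2\le c\,\Big\|\sum_kG_k-\sum_kF_k\Big\|_2^2. \tag{4.1}
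$$

*There is an estimator based on $n$ independent observations from $p$, depending only on $K$ and $\mathcal B$, such that for every regular $\eta\in\mathcal B^K$ with $\int p=1$,*

$$
\mathrm E\min_\sigma\sum_k\|\hat F_{\sigma(k)}-F_k\|_2^2=O\Big[\big\{n^{-1}(\log n)^{r-1}\big\}^{2m/(2m+1)}\Big]. \tag{4.2}
$$

*The constants may depend on $\eta$ and $\mathcal B$.*

*Proof.* Fix $x$ and a grid given by (R2). There is a constant $c_x$ such that, for all grids $\gamma$ in a product neighbourhood of this grid and all $h_1,\dots,h_K\in\mathcal C$,

$$
\sum_kh_k(\gamma_{(1,\dots,1)})^2\le c_x\sum_a\Big\{\sum_kF_k(\gamma_a)h_k(\gamma_a)\Big\}^2.
$$

Integrate over $\gamma$. This bounds the integral of $\sum_kh_k^2$ over a neighbourhood of $x$ by a constant times $\|\sum_kF_kh_k\|_2^2$. Finitely many such neighbourhoods cover the cube, so

$$
\sum_k\|h_k\|_2^2\le c'\,\Big\|\sum_kF_kh_k\Big\|_2^2. \tag{4.3}
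$$

Write $G_k=F_ke^{h_k}$. Since $|e^h-1-h|\le h^2$ for $|h|\le1$, inequality (4.3) gives (4.1) whenever $\max_k\sup|h_k|$ is sufficiently small.

Suppose that (4.1) fails for every $c$. Its left side is bounded, so there is a sequence of tuples violating it, with $c\to\infty$, along which $\sum_kG_k\to p$ in $L^2$. By compactness, a subsequence of the $\log G_k$ converges uniformly to elements of $\mathcal C$. By Theorem 4.1 the limit is a permutation of $\eta$. After relabelling, $h_k\to0$ uniformly, which contradicts the preceding paragraph. This proves (4.1).

A ball in a tensor product of $r$ of the spaces $H_j$ is an ellipsoid in $L^2$ with semi-axes of order $(i_1\cdots i_r)^{-m}$. Its $\epsilon$-entropy is $O\{\epsilon^{-1/m}(\log1/\epsilon)^{r-1}\}$, by the entropy bound for ellipsoids (Mityagin, 1961). The same bound holds for the class of densities $\sum_ke^{\eta_k}$ with $\eta\in\mathcal B^K$, and these are uniformly bounded away from zero and infinity.

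For a class with such bounds and with $\epsilon_n$-entropy at most $n\epsilon_n^2$, some estimator has squared $L^2$ risk $O(\epsilon_n^2)$ (Yang & Barron, 1999). Here $\epsilon_n^2$ can be taken of the order shown in (4.2). Replace this estimator by a nearest member $\sum_k\hat F_k$ of a finite $\epsilon_n$-net in the class. The order of the risk is unchanged, and (4.1) gives (4.2). □

The weights $\pi_k=\int F_k$ and the densities $p_k=F_k/\pi_k$ inherit this rate. It is the rate that Lin (2000) showed to be optimal for a single function in a tensor product ANOVA space, in regression and white noise models.

## 5. DISCUSSIONS

Lin & Jeon (2004) describe a truncation of (1.1) as the assumption that certain marginals determine each density. Theorem 4.1 adds a second interpretation. If at least three maximal terms remain, the same assumption generically determines the unobserved classes of a pooled population, however many there are. For the additive model, Allman et al. (2009) need only linear independence on the whole interval, which is weaker than our freeness on every subinterval. The contribution of the present results is in models whose terms overlap.

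Some limitations should be noted. Condition (3.1) is sufficient, and we do not claim that it is necessary for a given mixture. It uses only differences between the highest order interactions in each term, so it says nothing about two components of a pairwise model that differ in main effects alone. The proofs use continuous variables and finitely many components. The constant in (4.1) is not uniform over all regular mixtures, and the estimator in Theorem 4.2 is not intended for computation. Inequality (4.1) does, however, transfer the $L^2$ rate of any estimator of $p$ to the components, as long as the estimator is a sum of $K$ components whose logarithms stay in a fixed ball.
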